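# A Short Finite Sample Analysis of Single-Loop Single-Timescale Natural Actor-Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural actor-critic (NAC) can be run with one sample per step and proportional step sizes. The paper *Finite Sample Analysis for Single-Loop Single-Timescale Natural Actor-Critic Algorithm* [S] states that, up to approximation errors, this method needs $O(\epsilon^{-2})$ samples for stationarity and $O(\epsilon^{-4})$ samples for global optimality. We give short proofs of both bounds. Stationarity follows from one bounded potential, and global optimality from an inequality about a single policy. The global statement is false under the assumptions listed in [S] alone, as a two-action example shows. We prove it under two further conditions on which the original proof relies without listing them.

## 1 Introduction

NAC maintains a policy, a critic that estimates its Q-function, and an estimate of its Fisher information matrix. Double-loop and two-timescale versions give the two estimators time to settle before the policy changes much. In the single-loop single-timescale version, all three move at comparable speeds, so the estimators chase targets driven by the actor's noise.

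The proof in [S] handles this noise by expanding the targets to second order. It derives three coupled inequalities for the averaged errors and solves that nonlinear system. A second trajectory analysis, with a Kullback–Leibler potential, then addresses global optimality. We show that none of these steps is needed.

### 1.1 Contribution

- **Stationarity.** We treat the critic and the Fisher estimate as one vector and compare it with its target at a moving average of the actor. The next step of this average is known before the next sample is drawn, so Lipschitz continuity of the target suffices. The proof expands two squares, adds the usual ascent inequality, and telescopes once.

- **Global optimality.** We bound the suboptimality of a policy directly by its gradient. This gives the stated bound $O(\delta^2+\delta'+T^{-1/4})$ for every fixed regularizer $\lambda>0$, with no bound on KL divergences. It also justifies the term $\delta^2$: the last step in [S] takes a square root and supports only $\delta$.

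- **Hypotheses.** We disprove the global statement as printed and make the missing conditions explicit. We obtain the $O(\epsilon^{-4})$ complexity under a weaker form of these conditions.

## 2 Related Work

Chen et al. (2021) and Shen & Chen (2022) analyze single-timescale actor-critic with Lyapunov functions that add the objective to a tracking error. Our potential is of this kind. Olshevsky & Gharesifard (2022) and Chen & Zhao (2023) instead solve coupled inequalities, as [S] does. These arguments use a Lipschitz *derivative* of the target, which the assumptions of [S] do not provide for the Fisher matrix.

Two works on coupled stochastic approximation (SA) remove this smoothness requirement. Huang et al. (2024) unroll the recursion against an auxiliary sequence whose target is frozen at the final iterate, using constant step sizes. Chandak (2025) treats contractive problems and evaluates the target at a noise-averaged copy of the slow iterate. Our moving average is a variant of Chandak's device. Neither theorem covers the projected critic and the biased, preconditioned actor considered here.

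| paper | setting | smooth target | main argument |
|---|---|---|---|
| Shen & Chen (2022) | coupled SA | needed | potential with second-order expansion |
| Olshevsky & Gharesifard (2022) | actor-critic | needed | nonlinear small gain |
| Huang et al. (2024) | coupled SA | not needed | unrolled sums over pairs of times |
| Chandak (2025) | contractive SA | not needed | averaged noise and induction |
| [S] | NAC | needed | three coupled bounds, then a KL potential |
| this work | NAC | not needed | one potential, then a pointwise inequality |

Table 1: The closest proof techniques.

Compatible approximation is a standard route to global guarantees (Kakade, 2001; Xu et al., 2020; Agarwal et al., 2021). With a nondegenerate Fisher matrix it yields gradient domination (Ding et al., 2022; Cesani et al., 2026). Our Lemma 4 follows that idea and adds a variance bound over deterministic policies. The determinant expansion in its proof is known; see Attia & Oliu-Barton (2019) and, for related formulas, Müller & Montúfar (2022). Better global rates are available for other single-loop algorithms (Wang et al., 2024; Hamza & Chen, 2026).

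## 3 Preliminaries

Consider a Markov decision process with finite state and action sets $\mathcal S,\mathcal A$, kernel $P$, rewards $r\in[0,1]$, discount $\gamma\in[0,1)$ and initial law $\rho$. A policy $\pi$ has expected discounted return $V^\pi$ and occupancy measure

$$\mu_\pi(s,a)=(1-\gamma)\sum_{k\ge0}\gamma^k\Pr\nolimits_\pi(s_k=s,a_k=a).$$

Fix an optimal policy, with return $V^*$ and occupancy $\mu_*$. For a parametrized policy $\pi_\theta$, $\theta\in\mathbb R^n$, write $V(\theta)$, $\mu_\theta$ and $Q_\theta$ for its return, occupancy and Q-function. Define

$$\mathrm{Adv}_\theta(s,a)=Q_\theta(s,a)-\sum_{a'}\pi_\theta(a'|s)Q_\theta(s,a'),\qquad \psi_\theta=\nabla_\theta\log\pi_\theta,\qquad F(\theta)=\mathbb E_{\mu_\theta}[\psi_\theta\psi_\theta^T].$$

We use two classical identities: the policy gradient theorem (Sutton et al., 1999) and the performance difference lemma (Kakade & Langford, 2002). For every $\theta$ and every policy $\pi$,

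$$(1-\gamma)\nabla V(\theta)=\mathbb E_{\mu_\theta}[Q_\theta\psi_\theta]=\mathbb E_{\mu_\theta}[\mathrm{Adv}_\theta\,\psi_\theta],\tag{1}$$

$$(1-\gamma)(V^\pi-V(\theta))=\mathbb E_{\mu_\pi}[\mathrm{Adv}_\theta].\tag{2}$$

The critic approximates $Q_\theta$ by $\phi^T\omega$, with features $\phi(s,a)\in\mathbb R^d$. Its weights lie in a compact convex set $\Omega$, with Euclidean projection $P_\Omega$.

**Algorithm 1** (Single-loop single-timescale NAC). Fix $\lambda>0$, $\theta_1$, $\omega_1\in\Omega$ and $F_0\succeq0$. At each time $t\ge1$, draw $(s_t,a_t)\sim\mu_{\theta_t}$, $s_t'\sim P(\cdot|s_t,a_t)$ and $a_t'\sim\pi_{\theta_t}(\cdot|s_t')$. Let $r_t,\phi_t,\psi_t$ be the values of $r,\phi,\psi_{\theta_t}$ at $(s_t,a_t)$, and let $\phi_t'=\phi(s_t',a_t')$. Update

$$\begin{aligned}
F_t&=(1-\zeta_t)F_{t-1}+\zeta_t\psi_t\psi_t^T,\\
\theta_{t+1}&=\theta_t+\beta_tu_t,\qquad u_t=(F_t+\lambda I)^{-1}(\phi_t^T\omega_t)\psi_t,\\
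\omega_{t+1}&=P_\Omega\big[\omega_t+\alpha_t\big(r_t+(\gamma\phi_t'-\phi_t)^T\omega_t\big)\phi_t\big].
\end{aligned}$$

**Remark 1.** The actor step in [S] is printed with a minus sign, but its proofs use the ascent step above. Also, [S] calls $\mu_\theta$ the stationary distribution while using it in the gradient formula (1). That formula requires the discounted occupancy, which is the stationary law of the chain restarted from $\rho$ with probability $1-\gamma$. We use this reading.

## 4 Main Results

### 4.1 Assumptions

Let $A_\theta=\mathbb E[\phi_t(\gamma\phi_t'-\phi_t)^T]$ and $b_\theta=-\mathbb E[r_t\phi_t]$, for a sample drawn at parameter $\theta$. The TD fixed point is $\omega_\theta=A_\theta^{-1}b_\theta$. We take $\Omega$ to contain every $\omega_\theta$, as [S] does implicitly when it discards the projection. The first five assumptions are those of [S].

**Assumption 1** (Uniform mixing). The state-action chain of $\pi_\theta$ mixes geometrically, uniformly in $\theta$.

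**Assumption 2** (Smoothness of policy). The policy is $C^2$ in $\theta$, with $\|\psi_\theta\|\le K_1$, $\|\nabla\pi_\theta\|\le K_2$ and $\|\nabla^2\log\pi_\theta\|\le K_3$.

**Assumption 3** (Features). The feature matrix has full column rank, and $\|\phi(s,a)\|\le1$.

**Assumption 4** (Approximation of the Q-value). For all $\theta$, $\mathbb E_{\mu_\theta}|Q_\theta-\phi^T\omega_\theta|\le\delta$.

**Assumption 5** (Exploration). There is $m_0>0$ with $v^TA_\theta v\le-m_0\|v\|^2$ for all $\theta,v$.

Our proofs do not use Assumption 1. For the global result, set

$$u_\theta^\dagger=F(\theta)^\dagger\nabla V(\theta),\qquad u_{\theta,\ell}=(F(\theta)+\ell I)^{-1}\nabla V(\theta).$$

**Assumption 6** (Coverage and regularization bias). There are constants $\kappa,C_r$ such that, almost surely for all $t$:

- (i) $\mu_*\le\kappa\mu_{\theta_t}$;
- (ii) $\|u_{\theta_t,\ell}-u^\dagger_{\theta_t}\|\le C_r\ell$ for all $\ell>0$.

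Both conditions enter [S, Appendix A.6]. There, $\|\mu_*/\mu_{\theta_t}\|_\infty$ is replaced by a constant. The contribution of $u_{\theta_t,\lambda}-u^\dagger_{\theta_t}$ is replaced by $C_r\lambda$, as in Xu et al. (2020), and $\lambda$ is then tuned with $C_r$ held fixed. Since $\nabla V$ is bounded, (ii) with $\ell=1$ implies the weaker condition

- (ii′) $\|u^\dagger_{\theta_t}\|\le W$ for a constant $W$.

### 4.2 Finite-Time Convergence

Write $\nabla_t=\nabla V(\theta_t)$, $\Delta_t=\omega_t-\omega_{\theta_t}$ and $e_t=F_t-F(\theta_t)$. Matrix errors are measured in the Frobenius norm, and $T$ is even. The step sizes are

$$(\alpha_t,\beta_t,\zeta_t)=(c_1,c_2,c_3)\,\eta_t,\qquad \eta_t=t^{-1/2}.$$

**Theorem 1.** *Under Assumptions 1–5, fix $c_1,c_3\in(0,1]$. For every sufficiently small constant $c_2>0$,*

$$\frac2T\sum_{t=T/2}^{T-1}\mathbb E\big[\|e_t\|^2+\|\nabla_t\|^2+\|\Delta_t\|^2\big]=O\big(\delta^2+T^{-1/2}\big).$$

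Define the actor approximation error by

$$\delta'=\sup_\theta\min_p\ \mathbb E_{\mu_\theta}\big|\psi_\theta^Tp-\mathrm{Adv}_\theta\big|.$$

The definition printed in [S] puts the absolute value outside the expectation, which makes it identically zero. Its proof uses the root-mean-square error. Our $\delta'$ is at most that error, so our bounds also hold with it.

**Theorem 2.** *In the setting of Theorem 1, let $\mathrm{Gap}_T=V^*-\frac2T\sum_{t=T/2}^{T-1}\mathbb E[V(\theta_t)]$.*

*(a) Under Assumption 6, $\mathrm{Gap}_T=O(\delta^2+\delta'+T^{-1/2})$. In particular,*

$$\mathrm{Gap}_T=O\big(\delta^2+\delta'+T^{-1/4}\big).$$

*(b) Under (i) and (ii′) only, $\mathrm{Gap}_T=O(\delta+\delta'+T^{-1/4})$.*

As in [S], the implied constants may depend on all parameters other than $\delta,\delta',T$. In Theorem 2 these include the smallest positive suboptimality $g$ of a deterministic policy, with $g=1$ if all are optimal. This dependence is unavoidable in (a), by Example 3.

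Part (a) contains the bound stated in [S]. Part (b) gives the $O(\epsilon^{-4})$ sample complexity. It is the relevant statement when $\delta=\delta'=0$, because (ii) is too restrictive in that case (Appendix B).

## 5 Proof Sketch

This section states the four lemmas. Appendix A contains the complete proofs.

Let $\mathbb E_t$ denote expectation given the history before the $t$-th sample. The letter $C$ denotes constants independent of $t,T,\delta,\delta'$ and of $c_2\in(0,1]$. Stack the estimators and their targets:

$$y_t=(\omega_t,F_{t-1}),\qquad y(\theta)=(\omega_\theta,F(\theta)).$$

For the analysis only, define a lagged actor by $\bar\theta_1=\theta_1$ and $\bar\theta_{t+1}=\bar\theta_t+\eta_t(\theta_t-\bar\theta_t)$. Put

$$x_t=\theta_t-\bar\theta_t,\qquad z_t=y_t-y(\bar\theta_t),\qquad N_t=\|x_t\|^2+\|z_t\|^2.$$

These quantities are known before the $t$-th sample.

**Lemma 1** (Regularity). *The maps $\nabla V$ and $y$ are bounded and Lipschitz. The sequences $y_t,u_t,x_t,z_t$ are bounded by $C$. Moreover, $\|F_t-F_{t-1}\|\le C\eta_t$ and $\|y_t-y(\theta_t)\|^2\le CN_t$.*

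### 5.1 Analysis of Critic and Fisher Updates

The lagged target moves by at most $C\eta_t\|x_t\|$ per step, so only the lag competes with the contraction of the estimators.

**Lemma 2.** *With $m=\min(c_1m_0,c_3)$ and a constant $C_0$ independent of $c_2$,*

$$\mathbb E_t\|z_{t+1}\|^2\le(1-m\eta_t)\|z_t\|^2+C_0\eta_t\|x_t\|^2+C\eta_t^2.\tag{3}$$

### 5.2 Analysis of Actor Update

The actor does not need an accurate Fisher estimate. It needs only a preconditioner that is uniformly positive definite, bounded and slowly varying.

**Lemma 3.** *For a constant $q>0$ independent of $c_2$,*

$$\mathbb E_t\|x_{t+1}\|^2\le(1-\eta_t)\|x_t\|^2+Cc_2^2\eta_t\big(\|\nabla_t\|^2+N_t+\delta^2\big)+C\eta_t^2,\tag{4}$$

$$\mathbb E_tV(\theta_{t+1})\ge V(\theta_t)+c_2\eta_t\big(q\|\nabla_t\|^2-CN_t-C\delta^2\big)-C\eta_t^2.\tag{5}$$

The gradient gains order $c_2$ in (5) and costs order $c_2^2$ in (4). A weighted sum of (3)–(5) therefore proves Theorem 1.

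### 5.3 Analysis of the Optimality Gap

The last lemma does not involve the algorithm. Applied at each iterate, it turns Theorem 1 into Theorem 2.

**Lemma 4.** *Let $G=V^*-V(\theta)$. Then*

$$\|\nabla V(\theta)\|\le2|\mathcal S|K_1G.\tag{6}$$

*If $\mu_*\le\kappa\mu_\theta$ and $\|u_\theta^\dagger\|\le W$, then, for a constant $C_1$ depending only on $\kappa,W,K_1,\gamma,g$,*

$$G\le C_1\big(\delta'+\|u_\theta^\dagger\|\,\|\nabla V(\theta)\|\big).\tag{7}$$

## 6 Conclusion

Measuring the estimators against a lagged actor reduces the analysis of single-timescale NAC to one telescoping sum. Once its hypotheses are explicit, global optimality requires no further analysis of the trajectory.

**Future Work.** It would be useful to derive (i) and (ii′), or moment versions of them, from the dynamics for standard policy classes. We have not treated the Markovian sampling variant sketched in Appendix B of [S].

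## A Proof of Main Results

### A.1 Properties of the Updates

**Proof of Lemma 1.** Bounded Lipschitz maps are closed under sums and products. They are also closed under matrix inversion when the inverse is bounded, because

$$M^{-1}-N^{-1}=M^{-1}(N-M)N^{-1}.\tag{8}$$

By Assumption 2, $\pi_\theta$ and $\psi_\theta$ are bounded and Lipschitz. Let $P_\pi$ be the state transition matrix of $\pi$. Both $\mu_\theta$ and $Q_\theta$ are built by sums and products from $\pi_\theta$ and $(I-\gamma P_{\pi_\theta})^{-1}$, whose entries lie in $[0,(1-\gamma)^{-1}]$. Hence they are bounded and Lipschitz, and so are $\nabla V$, $F$, $A_\theta$ and $b_\theta$. Assumption 5 bounds $A_\theta^{-1}$, so the same holds for $\omega_\theta$.

Each $F_t$ is a convex combination of $F_0$ and the matrices $\psi_k\psi_k^T$. Thus $F_t$ is bounded and positive semidefinite, and $\|F_t-F_{t-1}\|\le C\eta_t$. Since $\omega_t\in\Omega$, the sequences $y_t,z_t,u_t$ are bounded. So is $x_t$, because $x_1=0$ and

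$$x_{t+1}=(1-\eta_t)x_t+\eta_tc_2u_t.\tag{9}$$

Finally, $\|y_t-y(\theta_t)\|\le\|z_t\|+C\|x_t\|$. $\square$

### A.2 Analysis of Critic and Fisher Updates

**Proof of Lemma 2.** The two updates read $y_{t+1}=\Pi(y_t+\eta_th_t)$, where $\Pi(\omega,F)=(P_\Omega\omega,F)$, the increment $h_t$ is bounded, and

$$\mathbb E_th_t=-B_t\big(y_t-y(\theta_t)\big),\qquad B_t(\omega,F)=(-c_1A_{\theta_t}\omega,\ c_3F).$$

The operators $B_t$ are uniformly bounded and satisfy $\langle v,B_tv\rangle\ge m\|v\|^2$. Since $y_t-y(\theta_t)$ is within $C\|x_t\|$ of $z_t$,

$$\langle z_t,\mathbb E_th_t\rangle\le-m\|z_t\|^2+C\|z_t\|\|x_t\|.$$

Put $d_t=y(\bar\theta_t)-y(\bar\theta_{t+1})$, so that $\|d_t\|\le C\eta_t\|x_t\|$. The map $\Pi$ is nonexpansive and fixes $y(\bar\theta_{t+1})$. Therefore

$$\mathbb E_t\|z_{t+1}\|^2\le\mathbb E_t\|z_t+\eta_th_t+d_t\|^2\le(1-2m\eta_t)\|z_t\|^2+C\eta_t\|z_t\|\|x_t\|+C\eta_t^2.$$

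Young's inequality gives $C\|z_t\|\|x_t\|\le m\|z_t\|^2+C_0\|x_t\|^2$, which proves (3). $\square$

### A.3 Analysis of Actor Update

**Proof of Lemma 3.** The matrix $M_t=(F_{t-1}+\lambda I)^{-1}$ is known before the $t$-th sample. By Lemma 1, $2qI\preceq(1-\gamma)M_t\preceq\lambda^{-1}I$ for some $q>0$. By (8), $M_t$ is within $C\eta_t$ of $(F_t+\lambda I)^{-1}$. By (1),

$$\mathbb E_t[(\phi_t^T\omega_t)\psi_t]=(1-\gamma)\nabla_t+\mathbb E_{\mu_{\theta_t}}\big[(\phi^T\Delta_t+\phi^T\omega_{\theta_t}-Q_{\theta_t})\psi_{\theta_t}\big],$$

and the last term has norm at most $K_1(\|\Delta_t\|+\delta)$. Since $\|\Delta_t\|^2\le CN_t$,

$$\mathbb E_tu_t=(1-\gamma)M_t\nabla_t+\xi_t,\qquad\|\xi_t\|^2\le C(N_t+\delta^2+\eta_t^2).\tag{10}$$

Squaring (9) gives

$$\begin{aligned}
\mathbb E_t\|x_{t+1}\|^2&\le(1-2\eta_t)\|x_t\|^2+2\eta_t\langle x_t,c_2\mathbb E_tu_t\rangle+C\eta_t^2\\
&\le(1-\eta_t)\|x_t\|^2+c_2^2\eta_t\|\mathbb E_tu_t\|^2+C\eta_t^2.
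\end{aligned}$$

Together with (10), this proves (4).

Since $\nabla V$ is Lipschitz and $u_t$ is bounded,

$$\mathbb E_tV(\theta_{t+1})\ge V(\theta_t)+c_2\eta_t\langle\nabla_t,\mathbb E_tu_t\rangle-C\eta_t^2.$$

By (10), the inner product is at least $2q\|\nabla_t\|^2-\|\nabla_t\|\|\xi_t\|\ge q\|\nabla_t\|^2-\|\xi_t\|^2/(4q)$. This proves (5). $\square$

### A.4 Stationary Point Convergence

**Proof of Theorem 1.** The potential

$$U_t=\|z_t\|^2+(C_0+m)\|x_t\|^2+V^*-V(\theta_t)$$

lies in $[0,C]$. By (3)–(5) and $c_2\le1$,

$$\mathbb E_tU_{t+1}\le U_t-\eta_t\big[(m-Cc_2)N_t+c_2(q-Cc_2)\|\nabla_t\|^2\big]+C\eta_t\delta^2+C\eta_t^2.$$

Choose $c_2\le\min(m,q)/(2C)$. Take expectations and sum over $T/2\le t<T$, where $T^{-1/2}\le\eta_t\le(2/T)^{1/2}$:

$$\frac1{2\sqrt T}\sum_{t=T/2}^{T-1}\mathbb E\big[mN_t+c_2q\|\nabla_t\|^2\big]\le C\big(1+\sqrt T\,\delta^2\big).$$

Multiply by $4/\sqrt T$. The theorem follows because Lemma 1 gives $\|\Delta_t\|^2+\|e_t\|^2\le C(N_t+\eta_t^2)$. $\square$

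### A.5 Global Optimality Convergence

**Proof of Lemma 4.** *Step 1: a mixture of deterministic policies.* Let $D_\pi=\det(I-\gamma P_\pi)$. It is positive because $I-\tau P_\pi$ is invertible for $0\le\tau\le\gamma$. For $f:\mathcal S\times\mathcal A\to\mathbb R$, put $f_\pi(s)=\sum_a\pi(a|s)f(s,a)$, so that

$$\mathbb E_{\mu_\pi}f=(1-\gamma)\rho^T(I-\gamma P_\pi)^{-1}f_\pi.$$

By Cramer's rule, $D_\pi\mathbb E_{\mu_\pi}f$ is a fixed linear combination of the maximal minors of $[\,I-\gamma P_\pi\mid f_\pi\,]$. Row $s$ of this matrix is the $\pi(\cdot|s)$-average of the rows obtained by fixing an action at $s$. Determinants are linear in each row, so

$$D_\pi\mathbb E_{\mu_\pi}f=\sum_{\sigma:\mathcal S\to\mathcal A}\Big(\prod_s\pi(\sigma(s)|s)\Big)D_\sigma\mathbb E_{\mu_\sigma}f.$$

Taking $f=1$ identifies the normalization. Thus, for a probability vector $w$,

$$\mu_\theta=\sum_\sigma w_\sigma\mu_\sigma,\qquad w_\sigma\propto D_\sigma\prod_s\pi_\theta(\sigma(s)|s).\tag{11}$$

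Taking $f=r$ gives $G=\sum_\sigma w_\sigma G_\sigma$, where $G_\sigma=V^*-V^\sigma\in\{0\}\cup[g,\infty)$. The logarithmic gradient of each unnormalized weight, and hence of their sum, has norm at most $|\mathcal S|K_1$. So $\|\nabla w_\sigma\|\le2|\mathcal S|K_1w_\sigma$, which proves (6).

*Step 2: a variance bound.* Let $J=(1-\gamma)^{-2}\mathbb E_{\mu_\theta}[\mathrm{Adv}_\theta^2]$. By (11), Jensen's inequality and (2),

$$J\ge\sum_\sigma w_\sigma(G-G_\sigma)^2=\sum_\sigma w_\sigma G_\sigma^2-G^2\ge gG-G^2.$$

Applying (2) to the optimal policy gives $G^2\le(1-\gamma)^{-2}\mathbb E_{\mu_*}[\mathrm{Adv}_\theta^2]\le\kappa J$. Hence

$$gG\le(1+\kappa)J.\tag{12}$$

*Step 3: projection onto the scores.* Let $R=\mathrm{Adv}_\theta-(1-\gamma)\psi_\theta^Tu_\theta^\dagger$. By (1), this is the residual of the least-squares regression of $\mathrm{Adv}_\theta$ on $\psi_\theta$. Thus $\mathbb E_{\mu_\theta}[R\psi_\theta]=0$, and for every $p$,

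$$\mathbb E_{\mu_\theta}[\mathrm{Adv}_\theta^2]=\mathbb E_{\mu_\theta}\big[(\mathrm{Adv}_\theta-\psi_\theta^Tp)R\big]+(1-\gamma)^2\langle u_\theta^\dagger,\nabla V(\theta)\rangle.$$

For the minimizing $p$ in the definition of $\delta'$, the first term is at most $\|R\|_\infty\delta'\le((1-\gamma)^{-1}+K_1W)\delta'$. Substituting into (12) proves (7). $\square$

**Proof of Theorem 2.** Write $G_t=V^*-V(\theta_t)$. Under (i) and (ii′), inequality (7) gives $G_t\le C_1(\delta'+W\|\nabla_t\|)$. Averaging, Jensen's inequality and Theorem 1 prove (b).

Under (ii), we also have $\|u^\dagger_{\theta_t}\|\le\|\nabla_t\|/\ell+C_r\ell$ for every $\ell>0$. Then (7) and (6) give

$$G_t\le C_1\delta'+\frac{C_1}{\ell}\|\nabla_t\|^2+2C_1C_r|\mathcal S|K_1\ell\,G_t.$$

Fix $\ell$ so that the last coefficient is at most $1/2$. This choice is independent of the algorithm's $\lambda$. We obtain

$$G_t\le2C_1\big(\delta'+\|\nabla_t\|^2/\ell\big).\tag{13}$$

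Averaging and applying Theorem 1 proves (a). $\square$

## B The Role of the Assumptions

Nothing in this appendix is used in the proofs. Each example has one state and two actions, with $\pi_\theta(1)=p(\theta)$ and $p'>0$. The stationary and discounted distributions then coincide. The score spans all mean-zero functions of the action, so $\delta'=0$ under each definition mentioned in Section 4.2.

**Example 1** (Assumptions 1–5 do not imply global convergence). Take any $\gamma$, rewards $(1,0)$, tabular features and $\Omega=[0,(1-\gamma)^{-1}]^2$. Let $p$ be smooth, with values in $(1/4,3/4)$, bounded first and second derivatives, and $p(\theta)=3/4-1/\log\theta$ for large $\theta$. Then

$$v^TA_\theta v=\gamma(\mathbb E_{\pi_\theta}v)^2-\mathbb E_{\pi_\theta}v^2\le-\tfrac{1-\gamma}{4}\|v\|^2,$$

and Assumptions 1–5 hold with $\delta=0$. Yet $V^*-V(\theta)>1/4$ for every $\theta$, so Theorem 2 of [S] fails as printed. Replacing $V^*$ by $\sup_\theta V(\theta)$ does not repair it: $|\theta_t|=O(\sqrt t)$, so that gap is at least of order $1/\log t$.

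**Example 2** (Part (b) covers exact problems). Take $\gamma=0$, rewards $(1,0)$, the scalar feature $\phi=r$, $\Omega=[0,1]$, $p=(3+\tanh\theta)/4$ and $\theta_1=0$. Assumptions 1–5 hold with $\delta=0$ and $m_0=1/2$, and (i) holds with $\kappa=2$. Every actor increment is nonnegative, so $\theta_t\ge0$. For $\theta\ge0$,

$$0<u_\theta^\dagger=\frac{p(1-p)}{p'}=\frac{3+\tanh\theta}{4(1+\tanh\theta)}\le\frac34.$$

Hence (ii′) holds.

By contrast, the full Assumption 6 excludes $\delta=\delta'=0$ in the setting of Theorem 1, unless every policy is optimal. Indeed, (13) and (6) would give $G_t\le CG_t^2$. All weights in (11) are positive, so $G_t>0$ and thus $G_t\ge1/C$, contradicting part (a). This is why we also prove part (b).

**Example 3** (The constant in part (a) must depend on $g$). Take $\gamma=0$, rewards $(g,0)$ with $0<g\le1$, a scalar feature with values $(0,1)$, $\Omega=[0,1]$, $p=(2+\tanh\theta)/4$ and $\theta_1=\omega_1=0$. Neither the actor nor the critic ever moves. Assumptions 1–6 hold with $\delta=g$, $m_0=1/4$, $\kappa=2$ and $C_r=4$, while $\mathrm{Gap}_T=g/2$ for all $T$. The coefficient of $\delta^2$ must therefore be at least $1/(2g)$.
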